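\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsfonts,mathtools,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!60!black,citecolor=blue!60!black,urlcolor=blue!60!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\init}{\theta_{\mathrm{init}}}

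\title{Accelerated Certified Sequential Unlearning\\ with a Ladder of Noisy Checkpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Benarroch, Atif and Capp\'e showed that noisy gradient descent can serve a sequence of deletion requests with $K$ gradient evaluations per request, a counterfactual certificate for each request, and a bounded excess risk. For a condition number $\kappa$, that risk decays as $e^{-\Theta(K/\kappa)}$. We obtain the same certificates with the accelerated rate $e^{-\Omega(K/\sqrt\kappa)}$, for every $K\ge1$ and for request sizes and privacy levels that are revealed online. Our method maintains logarithmically many noisy checkpoints, all of which are covered by the certificate. For every request sequence, its risk is optimal among methods that combine gradients and noise linearly, up to universal constant factors in the risk and in $K$. No choice of noise scales gives this rate to the method of Benarroch et al. Our certificate needs only bounded gradients, and the risk also stays bounded for nonconvex Polyak--\L{}ojasiewicz objectives. Finally, the method can be certified against retraining without all the deleted data. This multiplies the noise term of the risk by $(1+\sqrt\kappa/K)^2$, which is again optimal in the linear class.
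\end{abstract}

\section{Introduction}
\label{sec:introduction}

A deployed model receives deletion requests throughout its life. Each request names a group of records, and must be answered with much less computation than a retraining. Certified unlearning asks for a proof that the updated model is statistically close to a reference that never saw the deleted records \cite{ginart2019,neel2021}. In the sequential setting, the question is how accurate the released models can remain when each request is given a fixed budget of $K$ gradient evaluations.

Benarroch, Atif and Capp\'e~\cite{bac2026} study this question for a \emph{counterfactual} reference: the same pipeline, run without the group that is now being deleted. Their algorithm, CoSU, answers each request with $K$ noisy gradient steps. Their main theorem calibrates the noise online to the size and privacy level of the request, and yields an excess risk that is bounded uniformly in the number of requests. The time scale of this result is the condition number $\kappa$. It takes about $\kappa$ steps to reduce the risk by a constant factor, or to recover from a large request.

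For optimization alone, momentum reduces this time scale to $\sqrt\kappa$ \cite{nesterov2004}. It cannot simply be added to CoSU, whose certificate uses the fact that every step brings two trajectories closer together. Accelerated methods lack this property, and can be exponentially unstable on smooth convex functions \cite{attia2021}. The same obstacle arises for nonconvex objectives, which are left open in \cite{bac2026}. Privacy composition does not need contraction, but along a single trajectory its cost grows with the number of requests.

We avoid both difficulties by never running a long trajectory. Our method, \emph{Laddered Sequential Unlearning} (LaSU), keeps a ladder of checkpoints with geometrically increasing noise. Each checkpoint is computed from the next noisier one by $O(\sqrt\kappa)$ noisy accelerated steps. The stored state then depends on only a few runs at each noise level, so composition gives a convergent series, however old the system is. A request erases the checkpoints that are too precise for it. Noisy checkpoints tolerate many deletions before they become inaccurate, so they are refreshed rarely, and a fixed budget maintains the whole ladder.

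\begin{table}[t]
\centering
\caption{Long-run excess risk for requests of $g$ records at Gaussian-DP level $\mu$, in dimension $p$, with $h=g/\mu$. The unit is $M^2/m$ ($M$-Lipschitz losses, $m$-strongly convex objective), and universal constant factors are omitted. Lower bounds are for long request sequences and large datasets.}
\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Method & Excess risk & Source\\
\midrule
\multicolumn{3}{l}{\emph{Counterfactual reference}}\\
CoSU & $\lesssim\kappa\,e^{-2K/\kappa}\,[\,g^2(1+\kappa/K)^2+ph^2(1+\kappa/K)\,]$ & \cite{bac2026}\\
CoSU, any noise scales & $\gtrsim e^{-3K/\kappa}\,[\,g^2(1+\kappa/K)^2+ph^2\,]$ & Theorem~\ref{thm:lower}\\
LaSU & $\lesssim e^{-K/(2\sqrt\kappa)}\,[\,g^2(1+\sqrt\kappa/K)^2+ph^2\,]$ & Corollary~\ref{cor:plateau}\\
Any linear pipeline & $\gtrsim e^{-5K/\sqrt\kappa}\,[\,g^2(1+\sqrt\kappa/K)^2+ph^2\,]$ & Theorem~\ref{thm:lower}\\
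\midrule
\multicolumn{3}{l}{\emph{Cumulative-deletion reference}}\\
CoSU, any noise scales & $\gtrsim e^{-3K/\kappa}\,(1+\kappa/K)^2(g^2+ph^2)$ & Theorem~\ref{thm:lower}\\
LaSU & $\lesssim e^{-K/(2\sqrt\kappa)}\,(1+\sqrt\kappa/K)^2(g^2+ph^2)$ & Theorem~\ref{thm:cumulative}\\
Any linear pipeline & $\gtrsim e^{-5K/\sqrt\kappa}\,(1+\sqrt\kappa/K)^2(g^2+ph^2)$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:comparison} summarizes the outcome. LaSU gives the online certificate of \cite{bac2026} assuming only bounded gradients (Theorem~\ref{thm:certificate}), and its risk has time scale $\sqrt\kappa$ (Theorem~\ref{thm:utility}). It extends to nonconvex objectives (Theorem~\ref{thm:pl}) and to the classical \emph{cumulative-deletion} reference, a fresh retraining on the retained data (Theorem~\ref{thm:cumulative}). Lower bounds show that CoSU needs a budget larger by a factor of order $\sqrt\kappa$, and that no linear method does substantially better than LaSU on any request sequence (Theorem~\ref{thm:lower}).

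The price is memory. LaSU stores $O(\log n)$ vectors for $n$ records, where CoSU stores one. None of them is secret, since the certificate covers them jointly. For this reason the counterfactual results also hold, formally, in the one-vector model of \cite{bac2026} (Proposition~\ref{prop:fold}).

\section{Related Work}
\label{sec:related}

\paragraph{Sequential first-order methods}
The closest work is \cite{bac2026}, from which we take the model and the counterfactual reference. Noisy gradient descent is also used by Chourasia and Shah~\cite{chourasia2023} and by Chien et al.~\cite{chien2024langevin,chien2024sgd}. In particular, \cite{chien2024sgd} handles sequences of requests under the cumulative-deletion reference by tracking a $W_\infty$ distance that contracts between requests. The novelty of Theorem~\ref{thm:cumulative} is therefore its rate, not its boundedness. With full-batch gradients, these analyses of the strongly convex case have time scale at least $\kappa$. Descent-to-Delete~\cite{neel2021} uses only the convergence of its inner solver, which could be replaced by an accelerated one. Without secret state, however, it must contract the whole noise of the previous release at every request. It gives no guarantee below a minimal budget, which grows with the dimension and slowly with the number of requests.

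\paragraph{Other models of computation}
Kuang and Xia~\cite{kuang2026} calibrate Gaussian mechanisms for a whole sequence of releases, and Shang et al.~\cite{shang2026} control the accumulation of errors in second-order updates. Regehr et al.~\cite{regehr2026} study minimax population risk. Ullah et al.~\cite{ullah2021} obtain exact unlearning for accelerated noisy SGD by coupling. They store the training trajectory and bound the cost in expectation. We require a worst-case budget per request, and do not access the deleted records.

\paragraph{Checkpoints}
Restarting from a checkpoint is the basis of SISA~\cite{bourtoule2021} and of Rewind-to-Delete~\cite{mu2025}. The latter covers nonconvex and Polyak--\L{}ojasiewicz objectives, with noise calibrated to the total number of deleted records. Our last step, noiseless fine-tuning of a private checkpoint on the retained data, is the idea of \cite{mahmud2025,domingo2025}. A single fixed checkpoint must be provisioned for the largest request, and becomes stale as deletions accumulate. The ladder and its maintenance schedule address these two points.

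\paragraph{Tools}
Stages with geometrically decreasing error or noise are standard in stochastic and private optimization \cite{ghadimi2013,feldman2020,kuru2022}. Rebuilding structures of geometric sizes in the background is a classical technique for dynamic data structures \cite{overmars1981}. Our lower bound combines the polynomial method for oblivious algorithms \cite{arjevani2016} with a mutual-information argument in the style of Bun and Steinke~\cite{bun2016}.

\section{Certified Sequential Unlearning}
\label{sec:definition}

\subsection{Notation}

Models are vectors of $\R^p$. The objective of a dataset $D'$ is
\[
f_{D'}(\theta):=\sum_{d\in D'}\ell(\theta,d)+\Omega(\theta),
\]
for a loss $\ell$ and a regularizer $\Omega$. The letters $C$ and $c_0$ denote positive universal constants, whose values may change from line to line.

We measure indistinguishability by Gaussian differential privacy \cite{dong2022}. We write $Y\approx_\mu Y'$ if testing between the laws of $Y$ and $Y'$ is at least as hard, at every significance level, as testing between $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. This implies $(\varepsilon,\delta)$-indistinguishability when $\mu\le\sqrt{2\log(1/\delta)+2\varepsilon}-\sqrt{2\log(1/\delta)}$ \cite[Lemma~1]{bac2026}.

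\subsection{Sequential unlearning process}

The training set is $D_0=D$. Request $r\ge1$ removes a group $G_r\subseteq D_{r-1}$ of $g_r\ge1$ records, and asks for a level $\mu_r>0$. We set
\[
D_r:=D_{r-1}\setminus G_r,\qquad f_r:=f_{D_r},\qquad h_r:=g_r/\mu_r,\qquad g_{s:r}:=g_s+\dots+g_r .
\]
The pair $(g_r,\mu_r)$ becomes public when the request arrives. As in \cite{bac2026}, the requests do not depend on the released models, so we treat them as a fixed sequence. Also as there, releases made before a deletion are withdrawn, and are not covered by its certificate.

A \emph{pipeline} computes a state $S_0$ and a release $\theta_0$ from $D$. We write $\A(D)$ for the law of $\theta_0$. At request $r$, it computes $(S_r,\theta_r)$ from $S_{r-1}$, the public quantities, fresh randomness, and at most $K$ evaluations of $\nabla f_r$. Its excess risk is
\[
\mathcal E_r:=\E\bigl[f_r(\theta_r)-\min f_r\bigr].
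\]

\subsection{The two references}

The \emph{counterfactual run} of request $r$ is the run of the pipeline with the same public quantities, in which every dataset $D_t$ is replaced by $D_t\setminus G_r$. Its states and releases are denoted by $S_t^{\langle r\rangle}$ and $\theta_t^{\langle r\rangle}$.

\begin{definition}[Certificates \cite{bac2026,ginart2019}]
\label{def:certificates}
Request $r$ has a \emph{counterfactual certificate} if $\theta_r\approx_{\mu_r}\theta_r^{\langle r\rangle}$. It has a \emph{cumulative-deletion certificate} if $\theta_r\approx_{\mu_r}\A(D_r)$. In both cases the relation must hold for all datasets and request sequences.
\end{definition}

The first certificate protects one group at a time, and is meant for requests issued independently of each other. The second protects all the deleted groups together.

\subsection{Assumptions on the objectives}

The constants $M>0$ and $0<m\le L$ are public, and $\kappa:=L/m$. The certificates use only the first assumption.

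\begin{assumption}[Bounded gradients]
\label{ass:lipschitz}
$\Omega$ and every $\ell(\cdot,d)$ are differentiable, and $\|\nabla\ell(\theta,d)\|\le M$ for all $\theta$ and $d$.
\end{assumption}

\begin{assumption}[Smooth strongly convex objectives]
\label{ass:sc}
For every $D'\subseteq D$, the function $f_{D'}$ is $L$-smooth and $m$-strongly convex.
\end{assumption}

\begin{assumption}[Smooth Polyak--\L{}ojasiewicz objectives]
\label{ass:pl}
For every $D'\subseteq D$, the function $f_{D'}$ is $L$-smooth, has a minimizer, and satisfies $\|\nabla f_{D'}\|^2\ge2m\,(f_{D'}-\min f_{D'})$.
\end{assumption}

The objectives of \cite{bac2026} satisfy Assumptions~\ref{ass:lipschitz} and~\ref{ass:sc}. Assumption~\ref{ass:pl} follows from Assumption~\ref{ass:sc} and does not require convexity.

We fix a data-independent point $\init$ and a public upper bound $R$ on $|D|+\|\nabla\Omega(\init)\|/M$. A crude bound is enough, since only $\log R$ matters. Under Assumptions~\ref{ass:lipschitz} and~\ref{ass:pl},
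\begin{equation}
\label{eq:init}
f_{D'}(\init)-\min f_{D'}\le\frac{\|\nabla f_{D'}(\init)\|^2}{2m}\le\frac{M^2R^2}{2m}\qquad\text{for all }D'\subseteq D .
\end{equation}

\section{The LaSU Algorithm}
\label{sec:method}

Besides the budget $K$, LaSU has one parameter $u\ge1$, which sets the noise of the most precise checkpoint. We take $u=1$ except for cumulative-deletion certificates. Let $J$ be the smallest positive integer with $4^Ju\ge R$, and let
\[
\tau:=\lceil10\sqrt\kappa\rceil,\qquad \nu:=7\sqrt p,\qquad \sigma_j:=4^ju/\nu\quad(0\le j<J).
\]

\paragraph{Stages}
A \emph{stage of level $j$} with input $y$ consists of $\tau$ noisy steps of Nesterov's method. With $\alpha:=1/\sqrt\kappa$ and $x_0=v_0=y$, step $i=0,\dots,\tau-1$ is
\begin{equation}
\label{eq:stage}
\begin{aligned}
z_i&=\frac{x_i+\alpha v_i}{1+\alpha}, &\qquad \gamma_i&=\nabla f(z_i)+M\sqrt\tau\,\sigma_jZ_i,\\
x_{i+1}&=z_i-\frac{\gamma_i}{L}, & v_{i+1}&=(1-\alpha)v_i+\alpha z_i-\frac{\alpha}{m}\gamma_i .
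\end{aligned}
\end{equation}
Here $Z_i\sim\mathcal N(0,I_p)$ is fresh, and $f$ is the objective of the data retained \emph{when the step is executed}. A stage may thus be spread over several requests. Its output is $x_\tau$.

We split the budget as $K_1:=\lceil K/2\rceil$ and $K_2:=\lfloor K/2\rfloor$. We write $\mathrm{Polish}_r(y)$ for the point $x_{K_2}$ obtained by running \eqref{eq:stage} on $f_r$ from $y$, without noise.

\paragraph{The ladder}
The pipeline stores checkpoints $y_\varphi,\dots,y_{J-1}$, together with the public point $y_J:=\init$. The index $\varphi\in\{0,\dots,J\}$ is the \emph{floor}. Each $y_j$ with $j<J$ is the output of a level-$j$ stage, whose input was the value of $y_{j+1}$ when that stage began.

\paragraph{The schedule}
Every request provides $K_1$ maintenance \emph{slots}, of one step each. Consecutive slots are grouped into \emph{rounds} of $\tau$ slots, and each round runs one stage. A counter $X$ selects its level. Writing $\val(X)$ for the exponent of the largest power of $2$ dividing $X$, a round is opened as follows.
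\begin{quote}
\textsc{Open}: set $w\gets0$. Replace $X$ by the smallest multiple of $2^{\max\{\varphi-1,0\}}$ that is strictly larger than $X$. Set $j\gets\min\{\val(X),J-1\}$, and initialize a level-$j$ stage at $y_{j+1}$.
\end{quote}
The variable $w$ counts the records deleted during the round. Algorithm~\ref{alg:lasu} gives the whole pipeline.

\begin{algorithm}[t]
\caption{LaSU}
\label{alg:lasu}
\begin{algorithmic}[1]
\STATE Train: for $j=J-1,\dots,0$, let $y_j$ be the output of a level-$j$ stage on $f_0$ with input $y_{j+1}$
\STATE $\varphi\gets0$;\quad $X\gets0$;\quad \textsc{Open};\quad release $\theta_0\gets\mathrm{Polish}_0(y_0)$
\FOR{each request $r$, with size $g_r$ and level $\mu_r$}
\STATE $w\gets w+g_r$;\quad $k_r\gets\min\bigl\{J,\ \lceil\log_4\max\{1,\ w/u,\ 2\nu h_r/u\}\rceil\bigr\}$
\STATE \emph{Erasure:} erase the checkpoints of level less than $k_r$ and set $\varphi\gets\max\{\varphi,k_r\}$; if the running stage has level $j<k_r$, abort it and erase its iterates
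\FOR{$K_1$ slots}
\STATE unless the stage was aborted, execute its next step on $f_r$
\IF{this is the last slot of the round}
\STATE unless the stage was aborted, write its output to $y_j$ and set $\varphi\gets\min\{\varphi,j\}$
\STATE \textsc{Open}
\ENDIF
\ENDFOR
\STATE release $\theta_r\gets\mathrm{Polish}_r(y_\varphi)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm is well defined. At an opening $j\ge\varphi-1$, so $y_{j+1}$ is available. This inequality persists until the stage ends or is aborted, so the stored levels always form an interval.

The state $S_r$ consists of the checkpoints and the current pair $(x_i,v_i)$ of the running stage, hence of at most $J+2$ vectors. The release $\theta_r$ is never used again. The whole schedule, including $\varphi$, $X$, $w$ and $k_r$, is a deterministic function of public quantities. Each request costs at most $K$ gradient evaluations. Building the initial ladder costs $J\tau=O(\sqrt\kappa\log(2R))$.

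\section{Theoretical Guarantees}
\label{sec:theory}

We first state the certificate. It covers the state as well as the release, and all later times jointly.

\begin{theorem}[Counterfactual certificate for LaSU]
\label{thm:certificate}
Let Assumption~\ref{ass:lipschitz} hold. For all $K\ge1$ and $u\ge1$, every dataset, every request sequence and every $r\ge1$,
\[
(S_t,\theta_t)_{t\ge r}\ \approx_{\mu_r}\ \bigl(S_t^{\langle r\rangle},\theta_t^{\langle r\rangle}\bigr)_{t\ge r}.
\]
\end{theorem}

No bound on the future sizes or levels is needed. Unlike Theorem~1 of \cite{bac2026}, the certificate uses neither convexity nor smoothness, so it remains valid when $m$ or $L$ is misspecified. It is proved in Appendix~\ref{app:certificate}.

To state the utility guarantee, we summarize the past requests at a time scale $H>0$ by
\[
\Psi_r(H):=\max_{1\le s\le r}\ e^{-K(r-s+1)/H}\,\bigl(g_{s:r}^2+p\,h_s^2\bigr).
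\]
The term $g_{s:r}^2$ accounts for the motion of the minimizer since request $s$, and $ph_s^2$ for the noise that hides $G_s$. Both are discounted by the number $K(r-s+1)$ of gradient evaluations available since that request.

\begin{theorem}[Accelerated utility guarantee]
\label{thm:utility}
Let Assumptions~\ref{ass:lipschitz} and~\ref{ass:sc} hold, and let $u=1$. Then $\mathcal E_0\le CM^2/m$ and, for every $K\ge1$, every request sequence and every $r\ge1$,
\[
\mathcal E_r\ \le\ C\,\frac{M^2}{m}\,e^{-K/(2\sqrt\kappa)}\max_{1\le s\le r}e^{-K(r-s)/(8\sqrt\kappa)}\bigl(g_{s:r}^2+p\,h_s^2\bigr)\ \le\ C\,\frac{M^2}{m}\,\Psi_r(8\sqrt\kappa).
\]
\end{theorem}

\begin{corollary}[Plateau]
\label{cor:plateau}
If moreover $g_s\le g$ and $h_s\le h$ for all $s$, then for every $r\ge1$,
\[
\mathcal E_r\le C\,\frac{M^2}{m}\,e^{-K/(2\sqrt\kappa)}\Bigl[g^2\Bigl(1+\frac{\sqrt\kappa}{K}\Bigr)^2+p\,h^2\Bigr].
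\]
\end{corollary}

With one gradient per request, the plateau is of order $(\kappa g^2+ph^2)M^2/m$, against $(\kappa^3g^2+\kappa^2ph^2)M^2/m$ in \cite{bac2026}. Part of this gap may be slack in their analysis. The change of time scale is not, by Theorem~\ref{thm:lower}(c) below.

The analysis uses a stage only through its convergence rate. For nonconvex objectives, we define \emph{plain} LaSU by taking $z_i:=x_i$ in \eqref{eq:stage}, which gives gradient descent, with $\tau:=\lceil5\kappa\rceil$ and $\nu:=\sqrt{6\kappa p}$.

\begin{theorem}[Nonconvex objectives]
\label{thm:pl}
Plain LaSU satisfies Theorem~\ref{thm:certificate}. Under Assumptions~\ref{ass:lipschitz} and~\ref{ass:pl}, with $u=1$, for every $K\ge1$, every request sequence and every $r\ge1$,
\[
\mathcal E_r\le C\,\frac{M^2}{m}\,e^{-K/(2\kappa)}\max_{1\le s\le r}e^{-K(r-s)/(8\kappa)}\bigl(g_{s:r}^2+\kappa p\,h_s^2\bigr).
\]
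If $g_s\le g$ and $h_s\le h$ for all $s$, then $\mathcal E_r\le C\frac{M^2}{m}e^{-K/(2\kappa)}[\,g^2(1+\kappa/K)^2+\kappa ph^2\,]$.
\end{theorem}

Up to constants, including the one in the exponent, the plateau of \cite{bac2026} is thus attained without convexity. Theorems~\ref{thm:utility} and~\ref{thm:pl} and Corollary~\ref{cor:plateau} are proved in Appendix~\ref{app:utility}.

The model of \cite{bac2026} excludes hidden state by requiring that only the release be carried from one request to the next. Since our state is certified, it can be made part of the release.

\begin{proposition}[One-vector form]
\label{prop:fold}
There is a pipeline with $S_r=\theta_r\in\R^p$ and the same gradient cost that satisfies Theorems~\ref{thm:certificate} and~\ref{thm:utility}. The same holds for Theorem~\ref{thm:pl}.
\end{proposition}

The proof (Appendix~\ref{app:utility}) writes the state in the low-order digits of the release. It shows that our guarantees hold under the definitions of \cite{bac2026} as stated. It does not save memory.

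We now turn to the cumulative-deletion reference. The law $\A(D_r)$ does not depend on the sizes and levels of the requests, so we fix bounds on them in advance.

\begin{theorem}[Cumulative-deletion certificate]
\label{thm:cumulative}
Suppose that $g_r\le g$ and $\mu_r\ge\mu$ for all $r$, and run LaSU with
\[
u:=g\,\lceil\tau/K_1\rceil\,(1+8\nu/\mu).
\]
Under Assumption~\ref{ass:lipschitz}, $\theta_r\approx_\mu\A(D_r)$ for every $r$. Moreover $(S_r,\theta_r)\approx_\mu(S_r^\circ,\theta_r^\circ)$, where the latter pair comes from the run in which all gradients, including those of training, are computed on $D_r$. If Assumption~\ref{ass:sc} also holds, then for every $r$,
\[
\mathcal E_r\le C\,\frac{M^2g^2}{m}\,e^{-K/(2\sqrt\kappa)}\Bigl(1+\frac{\sqrt\kappa}{K}\Bigr)^2\Bigl(1+\frac p{\mu^2}\Bigr).
\]
\end{theorem}

For $K\ge\sqrt\kappa$, this is the bound of Corollary~\ref{cor:plateau} up to a constant. All the deleted groups are then protected jointly at the price of protecting one. The proof is in Appendix~\ref{app:cumulative}.

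Finally, we show that these rates cannot be improved within the following class.

\begin{definition}[Linear pipeline]
\label{def:linear}
A pipeline is \emph{linear} if every point at which it evaluates a gradient, and every release, is a linear combination of the gradients evaluated so far plus a random vector. The numbers of evaluations, the scalar coefficients and the joint law of the random vectors depend only on $p,M,m,L,R,K$ and on the sizes and levels of the requests.
\end{definition}

The class allows any finite training time, any amount of hidden state, any momentum and step-size schedule, and noise that is non-Gaussian or correlated in time. It contains CoSU and LaSU. The hard instances are
\begin{equation}
\label{eq:hard}
\ell(\theta,d)=-\langle d,\theta\rangle\quad(d\in\R^p,\ \|d\|\le M),\qquad \Omega(\theta)=\tfrac\lambda2\|\theta\|^2\quad(m\le\lambda\le L).
\end{equation}

\begin{theorem}[Lower bounds]
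\label{thm:lower}
Let $\kappa\ge2$. Fix any sizes and levels $(g_s,\mu_s)_{s\le r}$, and a dataset size $n$ such that $n-g_{1:r}\ge g_{1:r}\max\{1,\sqrt p/\min_s\mu_s\}$. For a linear pipeline, let $\mathcal E_r^{\max}$ be the supremum of $\mathcal E_r$ over the instances \eqref{eq:hard} with $n$ records.
\begin{enumerate}
\item[(a)] If $\theta_r\approx_{\mu_s}\theta_r^{\langle s\rangle}$ on these instances for every $s\le r$, then
\[
\mathcal E_r^{\max}\ge c_0\,\frac{M^2}{m}\,\Psi_r(\sqrt\kappa/5).
\]
\item[(b)] If $\theta_r\approx_{\mu_r}\A(D_r)$ on these instances, then
\[
\mathcal E_r^{\max}\ge c_0\,\frac{M^2}{m}\Bigl(1+\frac p{\mu_r^2}\Bigr)\max_{1\le s\le r}e^{-K(r-s+1)/(\sqrt\kappa/5)}\,g_{s:r}^2 .
\]
\item[(c)] For CoSU, that is, $K$ noisy gradient steps of size $1/L$ per request, with arbitrary public noise scales, (a) and (b) hold with $\kappa/3$ in place of $\sqrt\kappa/5$.
\end{enumerate}
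\end{theorem}

The hypothesis of (a) says that earlier certificates remain valid at release $r$. By post-processing, it holds whenever the whole state is certified, as for CoSU and LaSU.

Comparing with Theorem~\ref{thm:utility} gives two conclusions, for every request sequence and up to a universal factor in the worst-case risk. LaSU with budget $40K$ is as accurate as any linear pipeline with budget $K$. LaSU with budget $K$ is as accurate as CoSU with any budget up to $K\sqrt\kappa/24$. The lower bounds of Table~\ref{tab:comparison} follow by choosing $r-s+1=\lceil\sqrt\kappa/K\rceil$ or $\lceil\kappa/K\rceil$. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}.

\section{Conclusion}

Sequential unlearning with a fixed budget does not require a contractive update. A ladder of noisy checkpoints keeps the cost of composition bounded, which permits acceleration and nonconvex objectives. Among linear pipelines with Gaussian-DP certificates, this determines the long-run risk for both references, up to constant factors in the risk and in the budget.

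Our results concern rates. The constants in the proofs are large and not optimized, and we make no empirical claim. We use full-batch gradients and non-adaptive requests. The lower bounds do not cover methods that use Hessians, per-record gradients, data-dependent coefficients or rejection sampling. We do not know whether the online guarantee of Theorem~\ref{thm:utility} can be reached with the memory of a constant number of finite-precision models.

\appendix

\section{Privacy preliminaries}
\label{app:preliminaries}

We use four standard properties of Gaussian differential privacy \cite{dong2022}.
\begin{itemize}
\item[(P1)] \emph{Post-processing.} The relation $\approx_\mu$ is symmetric, and is preserved when the same Markov kernel is applied to both sides.
\item[(P2)] \emph{Adaptive composition.} Let $(Y_i)$ and $(Y_i')$ be finite sequences. Suppose that, given any common value of the preceding terms, $Y_i$ and $Y_i'$ are Gaussian with covariance $s_i^2I_p$ and with means at distance at most $b_i$, where $s_i$ and $b_i$ are deterministic. Then $(Y_i)\approx_\mu(Y_i')$ with $\mu^2=\sum_ib_i^2/s_i^2$.
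\item[(P3)] \emph{Triangle inequality.} If $Y\approx_\mu Y'$ and $Y'\approx_{\mu'}Y''$, then $Y\approx_{\mu+\mu'}Y''$.
\item[(P4)] \emph{Relative entropy.} If $Y\approx_\mu Y'$, then $\mathrm{KL}(Y\,\|\,Y')\le\mu^2/2$.
\end{itemize}

\section{Proof of Theorem~\ref{thm:certificate}}
\label{app:certificate}

This appendix applies to both LaSU and plain LaSU. The \emph{parent} of a stage is the stage that produced its input. It is exactly one level higher, and stages of level $J-1$ have no parent. At a given moment, the \emph{ancestry} of the state consists of the stages that produced the stored checkpoints, the running stage if it has not been aborted, and all their iterated parents. The ancestry is determined by the schedule, so it is the same in all runs with the same public quantities.

\begin{lemma}[Composition over the ancestry]
\label{lem:ancestry}
Consider two runs with the same public quantities, at a moment when all stored checkpoints and the running stage, if there is one, have level at least $k$. Suppose that, at each step of each level-$i$ stage of the ancestry, the datasets used by the two runs differ by at most $\beta_i$ records. Then the two states satisfy $\approx_\mu$ with
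\[
\mu^2=\sum_{i=k}^{J-1}(i-k+2)\,\frac{\beta_i^2}{\sigma_i^2}.
\]
\end{lemma}

\begin{proof}
Each checkpoint, and the running stage, contributes to the ancestry one chain of stages, with one stage at each level from its own up to $J-1$. At most $i-k+1$ checkpoints and one running stage have level at most $i$. The ancestry therefore contains at most $i-k+2$ stages of level $i\ge k$, and none of level less than $k$.

List in chronological order the noisy gradients $\gamma$ computed so far by the stages of the ancestry. The ancestry is closed under taking parents, and \eqref{eq:stage} accesses the data only through the noisy gradients. Hence the query point of each entry of the list is a function of the preceding entries, and the state is a function of the whole list. These functions are the same in the two runs.

Given the preceding entries, an entry from a level-$i$ stage is Gaussian with covariance $M^2\tau\sigma_i^2I_p$. By Assumption~\ref{ass:lipschitz}, its means in the two runs are at distance at most $M\beta_i$. A stage has at most $\tau$ entries, so it contributes at most $\beta_i^2/\sigma_i^2$ to the sum in (P2). We conclude by (P1).
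\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:certificate}]
Compare the actual run and the counterfactual run of request $r$, just after the erasure step of that request. If $k_r=J$, the state is empty in both runs. Otherwise $4^{k_r}u\ge2\nu h_r$, that is, $\sigma_{k_r}\ge2g_r/\mu_r$. Lemma~\ref{lem:ancestry} applies with $k=k_r$ and $\beta_i=g_r$, and gives
\[
\mu^2\le\frac{g_r^2}{\sigma_{k_r}^2}\sum_{l\ge0}\frac{l+2}{16^{l}}\le\frac{\mu_r^2}{4}\Bigl(\frac{16}{225}+\frac{32}{15}\Bigr)\le\mu_r^2 .
\]
From this moment on, the two runs use the same datasets $D_r,D_{r+1},\dots$ and the same schedule. The sequence $(S_t,\theta_t)_{t\ge r}$ is thus obtained from the state by a common Markov kernel, and (P1) concludes.
\end{proof}

\section{Proofs of Theorems~\ref{thm:utility} and~\ref{thm:pl}, Corollary~\ref{cor:plateau} and Proposition~\ref{prop:fold}}
\label{app:utility}

We treat two cases together: LaSU under Assumptions~\ref{ass:lipschitz} and~\ref{ass:sc}, with $H:=\sqrt\kappa$, and plain LaSU under Assumptions~\ref{ass:lipschitz} and~\ref{ass:pl}, with $H:=\kappa$. In both cases $\tau\le11H$. For $D'\subseteq D$ and a possibly random $\theta$, let
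\[
\err_{D'}(\theta):=\frac{\sqrt{2m\,(f_{D'}(\theta)-\min f_{D'})}}{M},\qquad
\Err_{D'}(\theta):=\bigl(\E\,\err_{D'}(\theta)^2\bigr)^{1/2}.
\]
Thus $\mathcal E_r=\frac{M^2}{2m}\Err_{D_r}(\theta_r)^2$. In these units, one deletion costs at most one.

\subsection{One deletion and one stage}

\begin{lemma}[Effect of deletions]
\label{lem:deletion}
If $D',D''\subseteq D$ differ by at most $w$ records, then $\Err_{D''}(\theta)\le\Err_{D'}(\theta)+w$.
\end{lemma}

\begin{proof}
Fix $\theta$ and let $a:=\err_{D'}(\theta)$. The Polyak--\L{}ojasiewicz inequality implies quadratic growth, $f(\theta)-\min f\ge\frac m2\operatorname{dist}(\theta,\arg\min f)^2$ \cite{karimi2016}. Hence $f_{D'}$ has a minimizer $\theta^\star$ with $\|\theta-\theta^\star\|\le Ma/m$. The function $f_{D''}-f_{D'}$ is $wM$-Lipschitz, so
\[
f_{D''}(\theta)-f_{D''}(\theta^\star)\le\frac{M^2a^2}{2m}+\frac{wM^2a}{m},\qquad
f_{D''}(\theta^\star)-\min f_{D''}\le\frac{\|\nabla f_{D''}(\theta^\star)\|^2}{2m}\le\frac{w^2M^2}{2m}.
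\]
Adding the two bounds gives $\err_{D''}(\theta)\le a+w$. Minkowski's inequality concludes.
\end{proof}

\begin{lemma}[One stage]
\label{lem:stage}
Consider a complete level-$j$ stage with input $y$, each step of which uses a dataset that differs from $D'\subseteq D$ by at most $w$ records. Then
\[
\Err_{D'}(x_\tau)\le\tfrac18\Err_{D'}(y)+4w+4^ju .
\]
Moreover, $\Err_{D_r}(\mathrm{Polish}_r(y))^2\le4e^{-K/(2H)}\Err_{D_r}(y)^2$.
\end{lemma}

\begin{proof}
Let $f:=f_{D'}-\min f_{D'}$, and write $\gamma_i=\nabla f(z_i)+\omega_i$. Given the past, $\omega_i$ has mean of norm at most $wM$, and second moment at most $M^2(w^2+p\tau\sigma_j^2)$.

\emph{Accelerated case, exact step.} We recall the classical potential argument \cite{nesterov2004}. Let $\theta^\star$ minimize $f$, and let $V(x,v):=f(x)+\frac m2\|v-\theta^\star\|^2$. Drop the index $i$, and let $(x^+,v^+)$ be the result of the step with $\omega=0$. Put $q:=(1-\alpha)v+\alpha z-\theta^\star$. By smoothness, and since $\alpha^2/m=1/L$,
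\[
f(x^+)\le f(z)-\frac{\|\nabla f(z)\|^2}{2L},\qquad
\frac m2\|v^+-\theta^\star\|^2=\frac m2\|q\|^2-\alpha\langle\nabla f(z),q\rangle+\frac{\|\nabla f(z)\|^2}{2L}.
\]
From $\alpha(v-z)=z-x$ we get $\alpha q=(1-\alpha)(z-x)+\alpha(z-\theta^\star)$. Also $\|q\|^2\le(1-\alpha)\|v-\theta^\star\|^2+\alpha\|z-\theta^\star\|^2$. Therefore
\begin{align*}
V(x^+,v^+)&\le(1-\alpha)\Bigl[f(z)+\langle\nabla f(z),x-z\rangle+\frac m2\|v-\theta^\star\|^2\Bigr]\\
&\quad+\alpha\Bigl[f(z)+\langle\nabla f(z),\theta^\star-z\rangle+\frac m2\|z-\theta^\star\|^2\Bigr].
\end{align*}
The first bracket is at most $V(x,v)$ by convexity. The second is at most $f(\theta^\star)=0$ by strong convexity. Hence
\begin{equation}
\label{eq:exact}
V^+:=V(x^+,v^+)\le(1-\alpha)V(x,v).
\end{equation}

\emph{Accelerated case, perturbed step.} The actual iterate is $(x^+-\omega/L,\ v^+-\alpha\omega/m)$. By smoothness, its potential is at most
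\[
V^+-\langle a,\omega\rangle+\frac{\|\omega\|^2}{L},\qquad a:=\frac{\nabla f(x^+)}{L}+\alpha(v^+-\theta^\star).
\]
Since $\|\nabla f\|^2\le2Lf$, we have $\|a\|^2\le4f(x^+)/L+2\alpha^2\|v^+-\theta^\star\|^2=4V^+/L$. With $V_i:=V(x_i,v_i)$, it follows that
\[
\E[V_{i+1}\mid\text{past}]\le\Bigl(\sqrt{V^+}+\frac{wM}{\sqrt L}\Bigr)^2+\frac{p\tau\sigma_j^2M^2}{L}
\le\Bigl(1-\frac\alpha2\Bigr)V_i+\Bigl(\frac{3w^2}{\alpha}+p\tau\sigma_j^2\Bigr)\frac{M^2}{L}.
\]
The last step uses \eqref{eq:exact} and $(s+t)^2\le(1+\frac\alpha2)s^2+(1+\frac2\alpha)t^2$. We unroll this recursion, using $V_0\le2f(y)$, $f(x_\tau)\le V_\tau$ and $10\le\alpha\tau\le11$, and multiply by $2m/M^2$:
\[
\Err_{D'}(x_\tau)^2\le2e^{-5}\Err_{D'}(y)^2+12w^2+44\,p\,\sigma_j^2 .
\]
This gives the first claim, as $2e^{-5}\le1/64$ and $\sqrt{44p}\,\sigma_j\le\nu\sigma_j=4^ju$.

\emph{Plain case.} Smoothness and Assumption~\ref{ass:pl} give
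\[
f(x_{i+1})\le f(x_i)-\frac{\|\nabla f(x_i)\|^2}{2L}+\frac{\|\omega_i\|^2}{2L}\le\Bigl(1-\frac1\kappa\Bigr)f(x_i)+\frac{\|\omega_i\|^2}{2L}.
\]
Hence $\Err_{D'}(x_\tau)^2\le e^{-5}\Err_{D'}(y)^2+w^2+p\tau\sigma_j^2$. The first claim follows from $p\tau\le6\kappa p=\nu^2$.

\emph{Polishing.} Here $D'=D_r$ and $\omega_i=0$. In both cases, the squared error is multiplied by at most $2(1-1/H)^{K_2}\le2e^{-(K-1)/(2H)}\le4e^{-K/(2H)}$.
\end{proof}

\subsection{The schedule}

Number the rounds $1,2,\dots$, and call the training phase round $0$, with $X_0:=0$. For $t\ge1$, let $\varphi_t$ and $X_t$ be the floor and the counter just after round $t$ is opened. Let $w_t$ be the total number of records deleted during that round.

Request $r$ arrives after $(r-1)K_1$ slots, and round $t$ is open while the number of elapsed slots lies in $[(t-1)\tau,t\tau)$. Two requests $s'\le s$ of the same round therefore satisfy
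\begin{equation}
\label{eq:same-round}
K_1(s-s')<\tau .
\end{equation}

If a checkpoint or a running stage of level $j<J$ survives the erasure step of request $r$, then $k_r\le j<J$, and so $w\le4^ju$. Thus, at every moment,
\begin{equation}
\label{eq:mass}
w\le4^ju\quad\text{for every stored checkpoint and non-aborted stage of level }j<J .
\end{equation}
The lowest checkpoint at the opening of round $t+1$ either survived round $t$ or was produced by its stage. Consequently,
\begin{equation}
\label{eq:round-mass}
w_t\le4^{\varphi_{t+1}}u\qquad\text{whenever }\varphi_{t+1}<J .
\end{equation}

\begin{lemma}[Staleness]
\label{lem:stale}
Let a checkpoint of level $j<J$ be written in round $t_0$, and be still stored when round $t+1$ is opened. Then $w_{t_0+1}+\dots+w_t\le8\cdot4^ju$.
\end{lemma}

\begin{proof}
The number $X_{t_0}$ is a multiple of $2^j$. One of $X_{t_0}+2^j$ and $X_{t_0}+2^{j+1}$ is therefore an odd multiple of $2^j$; call it $X^\ast$.

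For $t_0<i\le t+1$ we have $\varphi_i\le j$, so $X_i$ is the first multiple of some divisor of $2^j$ after $X_{i-1}$. In these rounds, the counter cannot jump over $X^\ast$. If $X_i=X^\ast$ for some $i\le t$, then round $i$ runs a stage of level $j$. Either this stage completes and overwrites the checkpoint, or it is aborted by a request that also erases the checkpoint. Both are excluded. Hence $X_{t+1}\le X^\ast\le X_{t_0}+2^{j+1}$.

Fix $0\le l\le j$. The rounds $i\in(t_0,t+1]$ with $\varphi_i=l$ have distinct counters, which are multiples of $2^{\max\{l-1,0\}}$ in $(X_{t_0},X_{t_0}+2^{j+1}]$. There are at most $2^{j+2-l}$ of them. By \eqref{eq:round-mass},
\[
\sum_{i=t_0+1}^tw_i\le u\sum_{l=0}^j2^{j+2-l}\,4^l\le8\cdot4^ju .\qedhere
\]
\end{proof}

\begin{lemma}[Accuracy of the ladder]
\label{lem:accuracy}
At every moment, each stored checkpoint satisfies $\Err_{D'}(y_j)\le28\cdot4^ju$, where $D'$ is the current dataset.
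\end{lemma}

\begin{proof}
By \eqref{eq:init}, the error of $y_J$ is always at most $R\le4^Ju$. For $j<J$, we show by induction over the successive writes that the error of $y_j$ is at most $19\cdot4^ju$ when it is written. Given this bound, Lemmas~\ref{lem:deletion} and~\ref{lem:stale} show that its error is at most $27\cdot4^ju$ at every later opening at which it is stored. By \eqref{eq:mass}, it is then at most $28\cdot4^ju$ at every moment.

Consider a level-$j$ stage that completes, and let $D'$ be the dataset at that moment. By \eqref{eq:mass}, at most $4^ju$ records were deleted while it ran; none are deleted during training. By the induction hypothesis, its input had error at most $27\cdot4^{j+1}u$ when it began. By Lemma~\ref{lem:deletion}, the input has error at most $109\cdot4^ju$ with respect to $D'$. Lemma~\ref{lem:stage} bounds the error of the output by $(109/8+4+1)\,4^ju\le19\cdot4^ju$.
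\end{proof}

Let $\varphi(r)$ be the floor when $\theta_r$ is released. Lemmas~\ref{lem:stage} and~\ref{lem:accuracy} give, for every $r\ge0$,
\begin{equation}
\label{eq:risk-floor}
\mathcal E_r\le2\cdot28^2\,\frac{M^2}{m}\,e^{-K/(2H)}\,16^{\varphi(r)}u^2 .
\end{equation}
It remains to show that the floor comes down quickly after it has been raised.

\begin{lemma}[Descent of the floor]
\label{lem:floor}
For every $r\ge1$ there is $s\in\{1,\dots,r\}$ such that
\[
\varphi(r)\le\max\{0,\ k_s+3-K_1(r-s)/\tau\}.
\]
\end{lemma}

\begin{proof}
Call request $s$ \emph{binding} if $k_s$ is at least the floor at its arrival. Request $1$ is binding, since it arrives when $\varphi=0$. Let $s$ be the last binding request up to $r$. Consider the period from its erasure step, after which $\varphi=k_s$, to the release of $\theta_r$.

Every later request $s''$ of this period has $k_{s''}\le\varphi-1$, so it leaves the floor unchanged. The floor is thus nonincreasing during the period, and changes only when a round closes. A stage opened during the period has level at least $\varphi-1$, so it is not aborted during the period.

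At least $N:=\lfloor K_1(r-s+1)/\tau\rfloor$ rounds close during the period. All but the first were opened during it, and so complete their stage. When a stage of level $j$ completes, the new floor satisfies $\varphi\le j\le\val(X)$, so $X$ is a multiple of $2^\varphi$. If $\varphi\ge1$, the next counter is then an odd multiple of $2^{\varphi-1}$, and the next stage has level $\varphi-1$. Each closing from the third on therefore lowers the floor by one, unless it is already $0$. This gives $\varphi(r)\le\max\{0,k_s-N+2\}$, which implies the claim.
\end{proof}

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of Theorems~\ref{thm:utility} and~\ref{thm:pl} and of Corollary~\ref{cor:plateau}]
The certificate of plain LaSU was proved in Appendix~\ref{app:certificate}. Let $u=1$. The bound on $\mathcal E_0$ is \eqref{eq:risk-floor} with $\varphi(0)=0$. For $r\ge1$, put
\[
\beta:=16^{-K_1/\tau},\qquad Q:=\max_{1\le s\le r}\beta^{\,r-s}\bigl(g_{s:r}^2+\nu^2h_s^2\bigr)\ \ge1 .
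\]
Take $s$ as in Lemma~\ref{lem:floor}, and let $s'$ be the first request of the round in which $s$ arrives. The value of $w$ that defines $k_s$ is $g_{s':s}\ge1$, so
\[
16^{k_s}\le16\max\{g_{s':s}^2,\ 4\nu^2h_s^2\}.
\]
By \eqref{eq:same-round}, $\beta^{r-s}g_{s':s}^2\le16\,\beta^{r-s'}g_{s':r}^2\le16Q$. Hence
\[
16^{\varphi(r)}\le\max\{1,\ 16^3\,\beta^{r-s}\,16^{k_s}\}\le16^5Q .
\]
Since $K_1\ge K/2$, $\tau\le11H$ and $(\log16)/22\ge1/8$, we have $\beta\le e^{-K/(8H)}$. With \eqref{eq:risk-floor},
\[
\mathcal E_r\le C\,\frac{M^2}{m}\,e^{-K/(2H)}\max_{1\le s\le r}e^{-K(r-s)/(8H)}\bigl(g_{s:r}^2+\nu^2h_s^2\bigr).
\]
The two theorems follow from $\nu^2=49p$ and $\nu^2=6\kappa p$, respectively. For the two plateaus, use $g_{s:r}\le(r-s+1)g$ and
\[
(i+1)\,e^{-Ki/(16H)}\le1+\frac{16H}{eK}\le1+\frac{6H}{K}\qquad(i\ge0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fold}]
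Pad $S_r$ with zeros to a vector of $\R^{p(J+2)}$, and fix a Borel isomorphism $\iota:\R^{p(J+2)}\to[0,1)$. Choose $\zeta>0$ with $Lp\zeta^2\le e^{-K}M^2/m$. Release
\[
\tilde\theta_r:=\zeta\lfloor\theta_r/\zeta\rfloor+\zeta\,\iota(S_r)\,(1,0,\dots,0),
\]
where the integer part is taken coordinatewise. The fractional part of the first coordinate of $\tilde\theta_r/\zeta$ determines $S_r$, and the schedule is recomputed from public quantities. The next release is therefore drawn from a public Markov kernel $\U_{r+1}(\tilde\theta_r,D_{r+1})$, as required in \cite{bac2026}. Theorem~\ref{thm:certificate} transfers by (P1).

Finally, $\|\tilde\theta_r-\theta_r\|^2\le p\zeta^2$. Smoothness and $\|\nabla f_r\|^2\le2L(f_r-\min f_r)$ give
\[
f_r(\tilde\theta_r)-\min f_r\le2\bigl(f_r(\theta_r)-\min f_r\bigr)+Lp\zeta^2 .
\]
This changes only the constant $C$ in the risk bounds.
\end{proof}

\section{Proof of Theorem~\ref{thm:cumulative}}
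\label{app:cumulative}

Let $\Lambda:=\lceil\tau/K_1\rceil\le1+22\sqrt\kappa/K$. By \eqref{eq:same-round}, a round contains at most $\Lambda$ requests, so $w\le g\Lambda\le u$. Also $2\nu h_r\le2\nu g/\mu\le u$. Hence $k_r=0$ for all $r$. No stage is aborted, the floor is always $0$, and $X_t=t$.

\paragraph{Utility}
The risk bound is \eqref{eq:risk-floor} with $\varphi(r)=0$ and $u^2\le Cg^2(1+\sqrt\kappa/K)^2(1+p/\mu^2)$.

\paragraph{Age of the ancestry}
Any $2^{j+1}$ consecutive positive integers contain an odd multiple of $2^j$. A level-$j$ checkpoint that is stored during a round $t\ge1$ was therefore written in a round of index at least $t-2^{j+1}$. This is trivially true when $t\le2^{j+1}$, since training is round $0$.

Let $t$ be the round that is open when $\theta_r$ is released. Applying this bound along a chain of parents shows that every level-$i$ stage of the ancestry of $S_r$ ran in a round of index at least
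\[
t-\sum_{j=0}^i2^{j+1}>t-2^{i+2}.
\]
The datasets used by such a stage thus differ from $D_r$ by at most $\beta_i:=2^{i+2}g\Lambda$ records.

\paragraph{Certificate}
Apply Lemma~\ref{lem:ancestry} with $k=0$ to the actual run and the run in which all gradients are computed on $D_r$. Since $\sigma_i\ge8\cdot4^ig\Lambda/\mu$, the squared level is at most
\[
\sum_{i\ge0}(i+2)\frac{\beta_i^2}{\sigma_i^2}\le\frac{\mu^2}{4}\sum_{i\ge0}\frac{i+2}{4^i}=\frac79\,\mu^2 .
\]
Both runs obtain their release from the state by the same map $\mathrm{Polish}_r$. By (P1), $(S_r,\theta_r)\approx_\mu(S_r^\circ,\theta_r^\circ)$.

In the second run, $y_0$ results from a chain of complete stages of levels $J-1,\dots,0$. They start from $\init$, all use $f_r$, and have independent noise. This is exactly the training procedure on $D_r$. Hence $\theta_r^\circ$ has law $\A(D_r)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
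\label{app:lower}

\subsection{Two lemmas}

\begin{lemma}[Approximation of the inverse]
\label{lem:chebyshev}
Let $\kappa\ge2$ and $N\ge1$. For every real polynomial $\pi$ of degree at most $N-1$, there is $\lambda\in[m,L]$ such that
\[
\Bigl|\frac1\lambda-\pi(\lambda)\Bigr|\ge\frac{1}{4m}\,e^{-5N/(2\sqrt\kappa)} .
\]
\end{lemma}

\begin{proof}
We use a classical formula of Chebyshev \cite[Chapter~II]{achieser1956}. For $a>1$, the best uniform approximation of $1/(a-x)$ on $[-1,1]$ by polynomials of degree at most $k$ has error $(a-\sqrt{a^2-1})^k/(a^2-1)$.

Take $a=(\kappa+1)/(\kappa-1)$, $k=N-1$ and $\lambda=\frac{L-m}{2}(a-x)$. The best approximation of $1/\lambda$ on $[m,L]$ then has error
\[
\frac12\Bigl(\frac1m-\frac1L\Bigr)\rho^{N-1},\qquad\rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
For $\kappa\ge2$, the prefactor is at least $1/(4m)$, and $\log(1/\rho)=2\operatorname{artanh}(1/\sqrt\kappa)\le5/(2\sqrt\kappa)$.
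\end{proof}

\begin{lemma}[Additive noise]
\label{lem:noise}
Let $\beta>0$ and $0<\mu\le\sqrt p$. If a random vector $\xi$ of $\R^p$ satisfies $\xi+z\approx_\mu\xi$ for every $\|z\|\le\beta$, then $\E\|\xi\|^2\ge p\beta^2/(41\mu^2)$.
\end{lemma}

\begin{proof}
Translating and applying (P3) gives $\xi+z\approx_{k\mu}\xi$ for every $z$, with $k=\lceil\|z\|/\beta\rceil$. By (P4), $\mathrm{KL}(\xi+z\,\|\,\xi)\le\mu^2(1+\|z\|^2/\beta^2)$.

Let $Z\sim\mathcal N(0,s^2I_p)$ be independent of $\xi$, with $s^2:=\beta^2/(2\mu^2)$. Mutual information is at most the average divergence to any fixed law, so
\[
I(Z;Z+\xi)\le\mu^2+p/2\le3p/2 .
\]
On the other hand, $Z+\xi$ estimates $Z$ with mean squared error $\E\|\xi\|^2$. The Gaussian rate--distortion bound \cite[Chapter~10]{cover2006} gives $I(Z;Z+\xi)\ge\frac p2\log\bigl(ps^2/\E\|\xi\|^2\bigr)$. Hence $\E\|\xi\|^2\ge e^{-3}ps^2$, and we conclude with $2e^3\le41$.
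\end{proof}

\subsection{Proof of the theorem}

Fix $s\le r$ and a nonempty set $I\subseteq\{s,\dots,r\}$. Let
\[
N:=K(r-s+1),\qquad w:=\sum_{i\in I}g_i,\qquad n':=n-g_{1:r}.
\]
For vectors $d,d'$ of norm at most $M$, consider the following dataset. The groups $G_i$ with $i\in I$ consist of copies of $d$. The $n'$ records of $D_r$ are copies of $d'$. All other records are $0$. We write $\theta_r(d,d')$ for the resulting release.

\paragraph{Form of the release}
After $t\le r$ requests,
\[
\nabla f_t(\theta)=\lambda\theta-(n'd'+wd)+\Bigl(\sum_{i\in I,\ i\le t}g_i\Bigr)d .
\]
By induction, every query point, gradient and release of a linear pipeline has the form
\[
\xi_\lambda+q(\lambda)\,(n'd'+wd)-\pi(\lambda)\,wd .
\]
Here $q$ and $\pi$ are polynomials that do not depend on the instance, and the law of $\xi_\lambda$ does not depend on $d$ or $d'$.

Before request $s$ we have $\pi=0$. The first gradient evaluated after it has a constant $\pi$, and each further evaluation raises the degree by at most one. There are at most $N$ such evaluations, so the polynomial $\pi$ of $\theta_r$ has degree at most $N-1$. The minimizer of $f_r$ is $\theta_r^\star=n'd'/\lambda$, so
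\begin{equation}
\label{eq:form}
\theta_r(d,d')-\theta_r^\star=\xi_\lambda+A\,n'd'+B\,wd,\qquad A:=q(\lambda)-\frac1\lambda,\quad B:=q(\lambda)-\pi(\lambda).
\end{equation}
Since $B-A=1/\lambda-\pi(\lambda)$, Lemma~\ref{lem:chebyshev} lets us fix $\lambda$ such that
\[
|B-A|\ge\Delta:=\frac1{4m}e^{-5N/(2\sqrt\kappa)} .
\]

\paragraph{Drift}
The excess risk is $\frac\lambda2\E\|\theta_r-\theta_r^\star\|^2$. Take $d$ and $d'$ of norm $M$, and average \eqref{eq:form} over the four choices $\pm d,\pm d'$. This gives
\begin{equation}
\label{eq:three-terms}
\frac2m\,\mathcal E_r^{\max}\ge\E\|\xi_\lambda\|^2+M^2n'^2A^2+M^2w^2B^2 .
\end{equation}
As $n'\ge w$ and $A^2+B^2\ge\Delta^2/2$, we obtain, without using any certificate,
\begin{equation}
\label{eq:drift}
\mathcal E_r^{\max}\ge\tfrac14\,mM^2\Delta^2w^2 .
\end{equation}

\paragraph{Noise}
Suppose now that, for some $\mu\ge\min_{i\le r}\mu_i$,
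\begin{equation}
\label{eq:hyp}
\theta_r(d,0)\approx_\mu\theta_r(0,0)\qquad\text{for all }\|d\|\le M .
\end{equation}
We claim that
\begin{equation}
\label{eq:noise}
\mathcal E_r^{\max}\ge c_0\,mM^2\Delta^2\,\frac{p\,w^2}{\mu^2}.
\end{equation}
If $\mu>\sqrt p$, this follows from \eqref{eq:drift}. If $|A|\ge\Delta/2$, it follows from \eqref{eq:three-terms} and $n'\ge w\sqrt p/\mu$. In the remaining case, $\mu\le\sqrt p$ and $|B|\ge\Delta/2$. By \eqref{eq:form} and \eqref{eq:hyp}, Lemma~\ref{lem:noise} applies to $\xi_\lambda$ with $\beta=wM\Delta/2$, and \eqref{eq:three-terms} gives the claim.

\paragraph{(a)}
Use \eqref{eq:drift} with $I=\{s,\dots,r\}$, for which $w=g_{s:r}$. Then take $I=\{s\}$, for which $w=g_s$. Zero records do not contribute to any gradient. For the dataset with parameters $(d,0)$, the counterfactual release $\theta_r^{\langle s\rangle}$ thus has the law of $\theta_r(0,0)$. So \eqref{eq:hyp} and \eqref{eq:noise} hold with $\mu=\mu_s$. Together, the two bounds give
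\[
\mathcal E_r^{\max}\ge c_0\,\frac{M^2}{m}\,e^{-5K(r-s+1)/\sqrt\kappa}\bigl(g_{s:r}^2+p\,h_s^2\bigr).
\]
We conclude by maximizing over $s$.

\paragraph{(b)}
Take $I=\{s,\dots,r\}$. The datasets with parameters $(d,0)$ and $(0,0)$ have the same retained part $D_r$, so both releases are $\approx_{\mu_r}\A(D_r)$. By (P3), \eqref{eq:hyp} holds with $\mu=2\mu_r$. We combine \eqref{eq:drift} and \eqref{eq:noise}, and maximize over $s$.

\paragraph{(c)}
For gradient steps of size $1/L$, the polynomial $\pi$ is explicit and does not depend on the noise scales:
\[
\frac1\lambda-\pi(\lambda)=\frac1\lambda\sum_{i\in I}\frac{g_i}{w}\Bigl(1-\frac\lambda L\Bigr)^{K(r-i+1)} .
\]
At $\lambda=m$, this is at least $(1-1/\kappa)^N/m\ge e^{-3N/(2\kappa)}/m$, since $\kappa\ge2$. The proofs of (a) and (b) apply with this value of $\Delta$.\hfill$\square$

\end{document}
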